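# Latent Language Modelling: Context-Free Power in Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent language model transforms a word with an invertible encoder and scores the result with a finite-state generator. Whether such models subsume context-free language models has been left open. In the exact sense, they do not. In this work, we show that they do up to any prescribed error, even with encoders that are parallel in both directions. For every probabilistic context-free grammar, ambiguous or not, every length $n$ and every $\varepsilon>0$, we construct a permutation of the words of length $n$ and a polynomial-size generator that together give *every* word at least $1-\varepsilon$ times its probability. The permutation and its inverse have circuits of polynomial size and polylogarithmic depth. The result extends to all probabilistic circuits. Its core is a parallel form of bits-back coding, which compresses a single word to its information content and decompresses it in polylogarithmic depth.

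## 1 Introduction

A language model is most useful when it can both generate and score words efficiently. Unidirectional models score exactly, but generate one letter at a time. Masked models predict many letters at once, but their predictions need not come from any joint distribution.

Shopov and Gerdjikov (2024) proposed *latent language models*, which combine an invertible bidirectional encoder with a finite-state generator and are consistent by construction. Discrete Flows (Tran et al., 2019) are an instance, and their appeal is that both the encoder and its inverse can run in parallel. Shopov and Gerdjikov characterised the models whose encoder is finite-state. They asked how expressive the full class is and, in particular, whether it contains the context-free language models.

The difficulty is that an encoder must be a bijection. A grammar generates a word by choosing a parse and then forgetting it, whereas a bijection cannot forget anything. Arithmetic coding avoids parses, but its decoder works from left to right.

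In this work, we first observe that even a deterministic context-free language model can fail to be latent. Our main result is that this obstruction disappears once any error is allowed. Every distribution computed by a probabilistic circuit is matched, up to a factor $1-\varepsilon$ on every word, by a latent language model of polynomial size and polylogarithmic depth. This covers context-free and multiple context-free grammars as well as hidden Markov models. The encoder needs neither padding nor a larger alphabet.

We obtain this from an optimal compression scheme with a parallel decoder. To our knowledge, no such scheme was known even for hidden Markov models. Earlier work is discussed in Appendix A.

## 2 Latent and Context-Free Language Models

Let $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$. We identify a word of $\Sigma^n$ with the integer that it spells in base $q$. For a distribution $\mathbb P$ on $\Sigma^n$, we write $\mathbb P(\beta\mid\alpha)$ for the probability that a word beginning with $\alpha$ continues with $\beta$. Logarithms are binary, and the *information* of an event is minus the logarithm of its probability.

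### 2.1 Latent Decompositions

A function on words is *sequential* if a deterministic finite automaton computes it by multiplying an initial weight, the transition weights and a final weight.

**Definition 2.1** (Shopov and Gerdjikov, 2024). A language model is *latent* if it has the form $\alpha\mapsto g(\eta(\alpha))$, where the *generator* $g$ is a sequential language model and the *encoder* $\eta$ maps $\eta^{-1}(\operatorname{Supp}(g))$ bijectively onto $\operatorname{Supp}(g)$.

An encoder only rearranges probabilities. This settles the exact form of the question (see Appendix B.1).

**Proposition 2.1.** *The language model of the deterministic grammar with rules $S\to aSS$ and $S\to b$, of probabilities $1/3$ and $2/3$, is not latent.*

### 2.2 Probabilistic Circuits

**Definition 2.2.** A *probabilistic circuit* over $\Sigma^n$ is an acyclic circuit in which every gate $u$ has a non-empty *scope* $X_u\subseteq\{1,\dots,n\}$ and is one of the following:

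(i) an indicator $[\alpha_i=a]$, with scope $\{i\}$;

(ii) a product of two gates whose scopes partition $X_u$;

(iii) a sum, with positive rational weights, of gates with scope $X_u$.

The output gate has full scope, and its normalised value is *the distribution of the circuit*. The *size* $s\ge\max(n,q)$ is the bit length of the description.

For a grammar in Chomsky normal form with rational weights, the inside algorithm is a polynomial-size circuit for its distribution on words of length $n$. The same holds for every fixed multiple context-free grammar in normal form. The forward algorithm gives circuits for hidden Markov models and for the rational language models of Shopov and Gerdjikov.

### 2.3 Parallel Latent Decompositions

**Theorem 2.2.** *There is an absolute constant $c$ with the following property. Let $\mathbb P$ be the distribution of a probabilistic circuit of size $s$ over $\Sigma^n$, and let $0<\varepsilon<1/2$. Then there are a permutation $\eta$ of $\Sigma^n$ and a sequential language model $g$ on $\Sigma^n$ such that*

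*(i) $g(\eta(\alpha))\ge(1-\varepsilon)\,\mathbb P(\alpha)$ for every $\alpha\in\Sigma^n$;*

*(ii) $\eta$ and $\eta^{-1}$ have Boolean circuits of size $(s/\varepsilon)^c$ and depth $\log^c(s/\varepsilon)$;*

*(iii) $g$ has at most $(s/\varepsilon)^c$ states, and is a mixture of at most that many distributions, each of which fixes a prefix and is uniform on the remaining letters.*

*They can be constructed in randomised polynomial time with exponentially small failure probability.*

By (i), the latent model is within $\varepsilon$ of $\mathbb P$ in total variation, and it loses $O(\varepsilon)$ bits of log-likelihood on a whole word. By (ii) and (iii), both generation and scoring are parallel. The encoder is indispensable: without it, binary palindromes require $(1-\varepsilon)2^{n/2}$ states (see Appendix B.2).

## 3 Codes

### 3.1 Fast Codes

Fix a size parameter $N\ge\max(n,q)$, and call a quantity *polynomial* if it is $N^{O(1)}$. A function is *fast* if it has Boolean circuits of fan-in two, polynomial size and depth $(\log N)^{O(1)}$. An injection is called fast only if its inverse is fast too. Sorting, iterated addition, iterated multiplication and integer division are fast (Beame et al., 1986). Throughout, $1/\delta$ is a polynomial positive integer.

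**Definition 3.1.** A *source* is a family $(\mu_y)$ of sub-probability distributions on strings of polynomial length, indexed by *contexts* $y$ of polynomial length, such that $(y,x)\mapsto\mu_y(x)$ is a fast function with rational values.

**Definition 3.2.** A *code* with *overhead* $C$ consists of injections $f_y$ from $\operatorname{Supp}(\mu_y)$ to the positive integers such that
$$f_y(x)\le C/\mu_y(x).$$
It is a *fast code* if $C$ is polynomial and $f_y$ is fast when $y$ is given as an input.

We omit $y$ when it is clear. The image of a fast code can be recognised by decoding and encoding again.

### 3.2 Limitations of Arithmetic Coding

Arithmetic coding gives the words consecutive subintervals of $[0,1)$, in lexicographic order and with lengths equal to their probabilities. Its decoder is not fast unless every polynomial-time problem has fast circuits (see Appendix C.1).

**Proposition 3.1.** *Finding the word whose interval contains a given rational number is P-hard, even when the letters are independent and $q=3$.*

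### 3.3 Removing the Overhead

We shall compose polylogarithmically many codes, so their overheads must not multiply. Fortunately, a polynomial overhead can be removed by sorting codewords within small pseudo-random groups.

For a parameter $b$, a *cell* is a maximal set of non-negative integers that have the same number of base-$q$ digits and the same $b+1$ leading digits. Integers below $q^{b+1}$ form singleton cells.

**Lemma 3.2.** *Let $(\varphi_y)$ be a source on $\{0,\dots,q^\ell-1\}$ with $z\varphi_y(z)\le C$ for a polynomial $C$. For some polynomial $q^b$, there are fast permutations $\sigma_y$ and fast cell weights $\omega_y$ such that*
$$\varphi_y(z)\le\omega_y(T)\ \text{ whenever }\sigma_y(z)\in T,\qquad \sum_T|T|\,\omega_y(T)\le1+\delta .$$

**Proposition 3.3.** *A source with a fast code has a* stack code*: a fast injection $(x,z)\mapsto z'$, defined for $x$ in the support and positive integers $z$ of polynomial length, such that*
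$$1\le z'\le(1+\delta)\,z/\mu(x).$$

We say that a stack code *pushes* $x$ onto $z$. The same sorting step turns codes into latent language models.

**Theorem 3.4.** *Let a distribution $\mathbb P$ on $\Sigma^n$ be a source with a fast code. Then there are a fast permutation $\eta$ of $\Sigma^n$ and a polynomial-size generator $g$, of the form in Theorem 2.2(iii), such that $g(\eta(\alpha))\ge\mathbb P(\alpha)/(1+\delta)$ for all $\alpha$.*

These statements are proved in Appendices C.2–C.4. It remains to find a fast code for probabilistic circuits.

## 4 Parallel Bits-Back Coding

In this section, $N\ge\max(s^2,2n)$ is a sufficiently large power of two, and $\lambda=\log N$.

### 4.1 Motivating Example

Consider the grammar $S\to SS\mid a\mid b$ on words of length $n$, weighted so that each letter is $b$ with probability $n^{-1/2}$. A typical word has information $\Theta(\sqrt n\log n)$, but $2^{\Theta(n)}$ equally likely parses. Encoding a parse is therefore very wasteful.

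Bits-back coding (Hinton and van Camp, 1993; Frey and Hinton, 1997) lets the choice of parse carry other data, which we call the *reserve*. The decoder recovers the reserve once it knows the word. For a single word, the reserve must come from the word itself. Here, however, a parse consumes far more bits than the word contains.

We proceed in two steps. First, we restructure the circuit so that the size of a derivation is governed by the information of the word instead of its length. Second, we split the word into segments of geometrically decreasing information, and use later segments as the reserve for earlier ones.

### 4.2 Short Derivations

We begin with the depth reduction of Valiant et al. (1983); see Appendix D.1. For a prefix $\alpha$ of positive probability and a position $h\ge|\alpha|$, the *window distribution* $\mathbb P_{\alpha,h}$ draws a word from $\mathbb P$ conditioned on $\alpha$, and overwrites all letters after position $h$ with $0$.

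**Lemma 4.1.** *The distribution $\mathbb P_{\alpha,h}$ is one of polynomially many distributions $p_v$, each on the words indexed by a scope $X_v$, such that whenever $|X_v|\ge2$,*
$$p_v=\sum_c w_c\prod_{u\in\operatorname{ch}(v,c)}p_u. \tag{1}$$
*There are at most $s^2$ terms. Each has at most five factors, whose scopes partition $X_v$ and have size at most $|X_v|/2$. The weights $w_c$ and all marginals of the $p_v$ are fast, given the context $(\alpha,h)$.*

We want to stop expanding (1) as soon as the relevant part of the word is easy to guess. A flag that announces each such decision would waste up to a bit per node. Instead, we remove the easy word from the distribution and carry this exclusion down to the factors.

**Definition 4.1.** A *state* is a pair $a=(v,E)$, where $E\subseteq\Sigma^{X_v}$ and $p_v(E)<1$. Its distribution $p_a$ is $p_v$ conditioned on avoiding $E$. A word is *dominant* if its $p_a$-probability exceeds $1/2$. Let $E^+$ consist of $E$ and the dominant word, if there is one, and let $E_u$ be the set of restrictions of $E^+$ to $X_u$.

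If $|X_v|=1$, a *move* writes a letter, and its weight is the probability of that letter. Otherwise, there are two kinds of moves.

(i) Write the dominant word. The weight is its probability.

(ii) Choose a term $c$ of (1). For each factor $u$, either write a word $\beta_u\in E_u$ or create the child state $(u,E_u)$. The move is forbidden if it writes a complete word of $E^+$. Its weight is
$$\frac{w_c}{1-p_v(E)}\prod_{u\text{ written}}p_u(\beta_u)\prod_{u\text{ child}}\bigl(1-p_u(E_u)\bigr).$$

Moves of weight zero are discarded. A *derivation* starts from the state of the window distribution with $E=\emptyset$, and makes one move at every state that it creates.

Write $p_a(\gamma)$ for the probability of the restriction of $\gamma\in\Sigma^n$ to the scope of $a$. The moves give an exact decomposition,
$$p_a(\gamma)=\sum_{m\text{ agreeing with }\gamma}w_a(m)\prod_{\text{children }a'\text{ of }m}p_{a'}(\gamma). \tag{2}$$
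The *posterior* $\rho_a(m)$ is the term of $m$ divided by $p_a(\gamma)$.

**Lemma 4.2.** *Identity (2) holds. If $\gamma$ has information $I$ under the window distribution, then a derivation of $\gamma$ drawn from the posteriors has at most $1+20\lambda I$ states in expectation.*

The proof is in Appendix D.2. The bound does not depend on the ambiguity of the circuit.

### 4.3 Coding with a Reserve

Put $R(1)=0$, and $R(k)=500\lambda^2k$ for integers $2\le k\le n\lambda$.

**Proposition 4.3.** *In the context $(\alpha,h,k)$, give weight $\mathbb P_{\alpha,h}(\gamma)\,2^{-R(k)}$ to each pair $(\gamma,r)$ with $\mathbb P_{\alpha,h}(\gamma)>2^{-k}$ and $r\in\{0,1\}^{R(k)}$. This source has a fast code.*

The encoder uses $r$ to select a derivation and encodes it one level at a time. By Lemma 4.2, the reserve is usually long enough (see Appendix D.3).

### 4.4 Removing the Reserve

**Theorem 4.4.** *For $0<\varepsilon<1/2$, the distribution of a probabilistic circuit of size $s$ has a code with overhead $1+\varepsilon$ whose encoder and decoder have size $(s/\varepsilon)^{O(1)}$ and depth $\log^{O(1)}(s/\varepsilon)$.*

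Each segment takes a $\Theta(\lambda^{-2})$ fraction of the information that remains. Thus the rest of the word supplies its reserve, and $O(\lambda^3)$ segments suffice. Appendix D.4 proves this theorem and completes the proof of Theorem 2.2.

## 5 Expressiveness of Latent Language Models

The two directions now combine into a characterisation of parallel latent modelling.

**Corollary 5.1.** *Let a distribution $\mathbb P$ on $\Sigma^n$ be a source. The following are equivalent:*

*(i) $\mathbb P$ has a fast code;*

*(ii) there are a fast permutation $\eta$ and a generator $g$ of polynomial description length with $g(\eta(\alpha))\ge\mathbb P(\alpha)/N^{O(1)}$ for all $\alpha$;*

*(iii) the same holds with $1+\delta$ in place of $N^{O(1)}$.*

*Proof.* Theorem 3.4 gives (i) ⇒ (iii), and (iii) ⇒ (ii) is trivial. Under (ii), the generator is a probabilistic circuit, so $\eta$ followed by the code of Theorem 4.4 is a fast code for $\mathbb P$. ∎

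Without the bound on depth, latent models also capture neural unidirectional models.

**Corollary 5.2.** *If the next-letter probabilities of $\mathbb P$ are computed by Boolean circuits of size $s\ge\max(n,q)$, then the conclusion of Theorem 2.2 holds without the bound on depth.*

*Proof.* Start from $z=1$ and apply Lemma C.2 to $\alpha_n,\dots,\alpha_1$, using the distribution of each letter given its prefix. This is a polynomial-size code with overhead $1$. The proof of Theorem 3.4 uses the code and $\mathbb P$ only as subroutines, polynomially many times. ∎

## 6 Conclusion

Latent language models do not contain the context-free language models exactly. Nevertheless, they approximate them, and all probabilistic circuits, with a guarantee for every word and with parallel generation and scoring. The underlying reason is that the ambiguity of a grammar can be removed reversibly in polylogarithmic depth.

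## Limitations

The results concern representation. The exponents are large, and we do not show that training finds such encoders. The construction is made separately for each length, and it uses random choices that we cannot verify efficiently. Finally, bits-back coding needs non-negative weights, so circuits with cancellations are not covered.

## References

P. Beame, S. Cook and H. J. Hoover. 1986. Log depth circuits for division and related problems. *SIAM Journal on Computing*.

T. Cover. 1973. Enumerative source encoding. *IEEE Transactions on Information Theory*.

J. Duda. 2013. Asymmetric numeral systems: Entropy coding combining speed of Huffman coding with compression rate of arithmetic coding. arXiv:1311.2540.

B. Frey and G. Hinton. 1997. Efficient stochastic source coding and an application to a Bayesian network source model. *The Computer Journal*.

A. Goldberg and M. Sipser. 1991. Compression and ranking. *SIAM Journal on Computing*.

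G. Hinton and D. van Camp. 1993. Keeping the neural networks simple by minimizing the description length of the weights. *COLT*.

D. Huynh. 1990. The complexity of ranking simple languages. *Mathematical Systems Theory*.

H. Jiang, N. Haghtalab and L. Chen. 2025. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014.

H. Karloff and W. Ruzzo. 1989. The iterated mod problem. *Information and Computation*.

F. Kingma, P. Abbeel and J. Ho. 2019. Bit-Swap: Recursive bits-back coding for lossless compression with hierarchical latent variables. *ICML*.

A. Liu, S. Mandt and G. Van den Broeck. 2022. Lossless compression with probabilistic circuits. *ICLR*.

N. Mazor, A. Morgan and R. Pass. 2026. Language modeling is monotone compression. arXiv:2610.11031.

M. Pătraşcu. 2008. Succincter. *FOCS*.

R. Raz and A. Yehudayoff. 2008. Balancing syntactically multilinear arithmetic circuits. *Computational Complexity*.

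G. Shopov and S. Gerdjikov. 2024. Consistent bidirectional language modelling: Expressive power and representational conciseness. *EMNLP*.

J. Townsend, T. Bird and D. Barber. 2019. Practical lossless compression with latent variables using bits back coding. *ICLR*.

J. Townsend and I. Murray. 2021. Lossless compression with state space models using bits back coding. *ICLR Neural Compression Workshop*.

D. Tran, K. Vafa, K. Agrawal, L. Dinh and B. Poole. 2019. Discrete flows: Invertible generative models of discrete data. *NeurIPS*.

L. Trevisan, S. Vadhan and D. Zuckerman. 2005. Compression of samplable sources. *Computational Complexity*.

L. Valiant, S. Skyum, S. Berkowitz and C. Rackoff. 1983. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*.

R. van den Berg, A. Gritsenko, M. Dehghani, C. Sønderby and T. Salimans. 2021. IDF++: Analyzing and improving integer discrete flows for lossless compression. *ICLR*.

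## A Related Work

Van den Berg et al. (2021) show that discrete flows become flexible when embedded in a larger space. Their result does not give small encoders for succinctly described distributions. Jiang et al. (2025) simulate parallel samplers by diffusion models with scratch tokens. Such samplers may discard randomness, which an encoder cannot do.

Goldberg and Sipser (1991) compress unambiguous context-free languages in polynomial time, and Huynh (1990) ranks them in parallel. Liu et al. (2022) compress with probabilistic circuits, but decode the variables one after another. Mazor et al. (2026) relate autoregressive models to monotone codes. Our codes are not monotone.

Townsend et al. (2019) implement bits-back coding on a stack. Kingma et al. (2019) and Townsend and Murray (2021) reduce the reserve by interleaving operations along a chain of latent variables, which makes decoding sequential in the length of that chain.

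We use several known tools. Lemma 4.1 is due in substance to Valiant et al. (1983); see Raz and Yehudayoff (2008) for the multilinear case. Lemma C.2 is a form of asymmetric numeral systems (Duda, 2013). Lemma D.1 is enumerative coding (Cover, 1973) on a tree, as in Pătraşcu (2008). Ranking within random buckets is in the spirit of Goldberg and Sipser (1991) and Trevisan et al. (2005). The main new ingredients are the exclusion states, the bound of Lemma 4.2 and the lossless composition of segments.

## B Latent and Context-Free Language Models

### B.1 Proof of Proposition 2.1

The grammar gives probability $\frac23(\frac29)^k$ to exactly $C_k$ words, where $C_k$ is the $k$-th Catalan number. Suppose that a sequential $g$ has the same multiset of non-zero values. Remove the zero transitions and the states that lie on no accepting path of non-zero weight.

For each state $j$, fix a path from the initial state to $j$, taking the empty path for the initial state. Let $H_j$ be its weight, including the initial weight. For a transition from $j$ to $j'$ of weight $w$, the number $H_jw/H_{j'}$ is a ratio of two values of $g$, and so an integer power of $2/9$. Likewise, $H_j$ times a non-zero final weight of $j$ is a value of $g$.

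Label transitions and final states with the corresponding exponents. Then exactly $C_k$ accepting paths have total label $k$. Thus
$$\sum_kC_kt^k=e^\top\sum_{i\ge0}M(t)^i\,F(t),$$
where $e$ selects the initial state, and the entries of $M$ and $F$ are Laurent polynomials with non-negative coefficients.

The left side converges for $0<t<1/4$. Since every state is on an accepting path, the matrix series converges there too, to $(\mathrm{Id}-M(t))^{-1}$. Hence $(1-\sqrt{1-4t})/(2t)$ is a rational function, a contradiction. ∎

### B.2 Palindromes

Let $n$ be even, and suppose that $g(\beta\beta^\top)\ge(1-\varepsilon)2^{-n/2}$ for all $\beta\in\{0,1\}^{n/2}$, where $\beta^\top$ is the reverse of $\beta$. Let $m_j$ be the probability of reaching state $j$ after $n/2$ letters. All prefixes that reach $j$ share one distribution of suffixes. Two applications of the Cauchy–Schwarz inequality give
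$$\sqrt{(1-\varepsilon)2^{n/2}}\le\sum_\beta\sqrt{g(\beta\beta^\top)}\le\sum_j\sqrt{m_j}\le\sqrt{\#\text{states}}.$$

## C Codes

### C.1 Proof of Proposition 3.1

Karloff and Ruzzo (1989) prove that the following problem is P-complete: given positive integers with $w_i>\sum_{j>i}w_j$ and a target $t$, decide whether $t$ is the sum of a subset of the $w_i$.

Put $\ell_i=1+\sum_{j>i}w_j$, and assume without loss of generality that $0\le t<\ell_0$. At position $i$, give the letters $0,1,2$ the probabilities
$$\frac{\ell_i}{\ell_{i-1}},\qquad\frac{w_i-\ell_i}{\ell_{i-1}},\qquad\frac{\ell_i}{\ell_{i-1}}.$$
After scaling by $\ell_0$, a word $\alpha\in\{0,2\}^n$ has the interval $[x,x+1)$ with $x=\sum_{\alpha_i=2}w_i$. Thus $t$ is a subset sum exactly when the word at $t/\ell_0$ avoids the letter $1$. ∎

### C.2 Sorting within Columns

**Lemma C.1.** *Consider at most $2^{N^{O(1)}}$ real arrays, each with $B$ rows and the same number $W\le2^{N^{O(1)}}$ of columns. Let $1/\theta$ be polynomial. If $B$ is a sufficiently large polynomial, then one choice of cyclic shifts of the rows works for all the arrays in the following sense. For every threshold, the number of entries of a column that reach the threshold differs from its average over the columns by at most $\theta B$.*

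*Proof.* Choose the shifts independently and uniformly. For a fixed array, threshold and column, the count is a sum of $B$ independent indicators whose mean is that average. By Hoeffding's inequality, it deviates by more than $\theta B$ with probability at most $2\exp(-2\theta^2B)$. Only $BW$ thresholds matter for each array. A union bound leaves failure probability at most $2^{-N}$. ∎

Shifting the rows and then sorting each column in increasing order, with ties broken by row, permutes the positions of the array. If the entries are a fast function of their positions, this permutation is fast. Indeed, either direction evaluates and sorts a single column.

*Proof of Lemma 3.2.* Let $B=q^b$. Fix the integers below $q^{b+1}$, and give each the weight $\varphi(z)$. Divide the others into at most $q\ell$ *boxes* $[aq^j,(a+1)q^j)$, where $1\le a<q$. Each box is an array whose $B$ rows are cells of size $W=q^{j-b}$. Its entries $\varphi(z)$ are at most $U=C/q^j$.

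Apply Lemma C.1 to each box, for all contexts at once, and let $\sigma$ shift and sort the boxes. Write $\varphi_{i,x}$ for the resulting entry in row $i$ and column $x$, and put $\varphi_{i,x}=U$ beyond the last row.

Let $d=\lceil2\theta B\rceil\le3\theta B$. Any two columns have threshold counts within $d$ of each other. Therefore, $\varphi_{i,x}\le\varphi_{i+d,x'}$ for all $x,x'$. Give row $i$ the weight $\omega_i=\varphi_{i+d,0}$, which is fast. Then
$$\varphi_{i,x}\le\omega_i\le\varphi_{i+2d,x}.$$
Summing over the box gives
$$W\sum_i\omega_i\le\sum_{i,x}\varphi_{i,x}+2dWU\le\sum_{i,x}\varphi_{i,x}+6\theta C.$$
Take $\theta=\delta/(6Cq\ell)$ and sum over all cells. ∎

### C.3 Stack Codes

**Lemma C.2.** *Given positive rational probabilities $\pi_1,\dots,\pi_M$ of polynomial total length, there is a fast injection $(j,z)\mapsto z'$, for positive integers $z$ of polynomial length, with $1\le z'\le z/\pi_j$.*

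*Proof.* Order all pairs $(j,z)$ by $z/\pi_j$, breaking ties by $j$, and let $z'$ be the rank. It is a sum of $M$ rounded quotients, and
$$z/\pi_j-M<z'\le\sum_i\lfloor\pi_iz/\pi_j\rfloor\le z/\pi_j.$$
Given $z'$, these inequalities leave at most $M+1$ values of $z$ for each $j$. Test all of them in parallel. ∎

*Proof of Proposition 3.3.* Let $f$ be the code. Put $\varphi(f(x))=\mu(x)$, let $\varphi$ vanish elsewhere, and apply Lemma 3.2. Write $\Omega=\sum_T|T|\omega(T)\le1+\delta$.

Suppose that $\sigma(f(x))$ is the $i$-th element of the cell $T$. Replace $z$ with $(z-1)|T|+i\le z|T|$. Then apply Lemma C.2 to $T$, with the probabilities $|T|\omega(T)/\Omega$ on the cells of positive weight. Both steps are fast injections, and
$$z'\le z\,\Omega/\omega(T)\le(1+\delta)z/\mu(x).\qquad∎$$

### C.4 Proof of Theorem 3.4

Let $f$ have overhead $C\ge2$, and put $A=\{\alpha:\mathbb P(\alpha)>Cq^{1-n}\}$. Then $|A|\le q^n/4$. Moreover, $f(\alpha)<q^{n-1}$ on $A$, so every word of $f(A)$ begins with $0$.

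We first move $A$ away from $f(A)$. Take $B=q^b$ large enough for Lemma C.1 with $\theta=1/4$. If $n<b$, then $\Sigma^n$ has polynomial size, and a tree-shaped generator represents $\mathbb P$ exactly. Otherwise, arrange $\Sigma^n$ in an array whose rows are indexed by the first $b$ letters, and fill it with the indicator of $A$.

Let $\sigma_0$ shift and sort this array. Each shifted column has at most $B/2$ ones, so $\sigma_0(A)$ lies in the last half of the rows. No word of $\sigma_0(A)$ therefore begins with $0$.

Consequently, exchanging $\sigma_0(\alpha)$ and $f(\alpha)$ for all $\alpha\in A$ defines a fast involution $\tau$. The fast permutation $\pi(\alpha)=\tau(\sigma_0(\alpha))$ satisfies
$$\pi(\alpha)\,\mathbb P(\alpha)\le Cq.$$
On $A$, this holds because $\pi=f$. Outside $A$, it holds because $\pi(\alpha)<q^n$.

Apply Lemma 3.2 to $\varphi(z)=\mathbb P(\pi^{-1}(z))$. Put $\eta(\alpha)=\sigma(\pi(\alpha))$, and let $g$ equal $\omega(T)/\Omega$ on each cell $T$, where $\Omega=\sum_T|T|\omega(T)$. Then $g$ is a distribution and $g(\eta(\alpha))\ge\mathbb P(\alpha)/(1+\delta)$.

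Each cell consists of the words with a given prefix, and there are polynomially many cells. Hence an automaton computes $g$ by following the tree of these prefixes and then counting the remaining letters. ∎

## D Parallel Bits-Back Coding

### D.1 Proof of Lemma 4.1

A *parse tree* of a gate follows one input of each sum and both inputs of each product. The value $F_u$ of a gate is the sum of the values of its parse trees. Let $F_{u,v}$ be the analogous sum over parse trees of $u$ with one occurrence of $v$ left unexpanded. It has scope $X_u\setminus X_v$. The *degree* of either function is the size of its scope.

Suppose that $F_u$ has degree $d\ge2$. Every parse tree has exactly one product $t=t_1t_2$ with $|X_t|>d/2$ and $|X_{t_1}|,|X_{t_2}|\le d/2$. Summing over these gates,
$$F_u=\sum_tF_{u,t}\,F_{t_1}F_{t_2}. \tag{3}$$

Suppose next that $F_{u,v}$ has degree $d\ge2$. The path from $u$ to $v$ has exactly one product $t$, with input $t_1$ on the path, such that $|X_t\setminus X_v|>d/2\ge|X_{t_1}\setminus X_v|$. Hence
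$$F_{u,v}=\sum_tF_{u,t}\,F_{t_1,v}\,F_{t_2}. \tag{4}$$
Expand $F_{t_2}$ by (3) if its degree exceeds one.

In both cases, there are at most $s^2$ terms, each with at most five factors of degree at most $d/2$. Absorb the constant factors into the coefficients, discard the zero functions and normalise the others. This gives (1).

To obtain a window distribution, change only the tables of the functions of degree one. At a position $i\le|\alpha|$, keep the entry of $\alpha_i$ and set the others to zero. At a position after $h$, move the sum of the entries to the letter $0$. Marginals are obtained by summing table entries in the same way.

Finally, scopes are non-empty, so a parse tree uses each edge at most once. Every unnormalised value above is therefore at most $2^{O(s)}$ and is a multiple of $1/D$, where $D$ is the product of the denominators in the circuit. Identities (3) and (4) compute these values exactly in $O(\log n)$ rounds of fast arithmetic. ∎

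### D.2 Proof of Lemma 4.2

Fix a state $a=(v,E)$ with $|X_v|\ge2$; single positions are immediate. For a fixed term $c$, only one choice of written words and children can contribute to (2). It writes the restriction of $\gamma$ to $X_u$ exactly when that restriction lies in $E_u$.

If the restriction of $\gamma$ to $X_v$ lies outside $E^+$, this move contributes $w_c\prod_up_u(\gamma)/(1-p_v(E))$, and (2) follows from (1). If it lies in $E^+$, the move is forbidden. Then only the dominant word receives a contribution, from move (i). This proves (2). Summing (2) over all words on $X_v$ shows that $w_a$ is a probability distribution.

Write $I_a=-\log p_a(\gamma)$, and call $a$ *active* if $I_a\ge1$. In a derivation of $\gamma$, an inactive state has no children. Call an active state *lowest* if it has no active child. Let $L_a$ be the expected number of lowest states in a posterior derivation from $a$. We prove by induction that
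$$L_a\le4I_a. \tag{5}$$

This is clear for inactive states. For an active state, let $\mathcal M$ be the set of moves of positive posterior that have an active child. Let $x$ be the total posterior of the other moves, and put $p=2^{-I_a}$.

Since $w_a(m)\ge p\rho_a(m)$, the weights of $\mathcal M$ sum to at most $1-xp$. For $x<1$, the log-sum inequality gives
$$\sum_{m\in\mathcal M}\rho_a(m)\log\frac{w_a(m)}{\rho_a(m)}\le(1-x)\log\frac{1-xp}{1-x}\le x(1-p)\log e.$$
The outer inequality also holds for $x=1$.

By (2), the informations of the children of $m$ sum to $I_a+\log(w_a(m)/\rho_a(m))$. The induction hypothesis therefore yields
$$L_a\le x+4(1-x)I_a+4x(1-p)\log e.$$
It remains to check that $1+4(1-2^{-I})\log e\le4I$ for $I\ge1$. At $I=1$, the left side is below $3.9$, and its derivative is $4\cdot2^{-I}<4$. This proves (5).

A derivation has at most $1+\log n\le\lambda$ levels. Every active state is a lowest state or an ancestor of one. Every state except the root is one of at most five children of an active state. The expected number of states is thus at most $1+5\lambda\cdot4I$. ∎

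### D.3 Coding with a Reserve

**Lemma D.1.** *Let the context specify rational distributions $w_1,\dots,w_t$ by explicit tables. Their product has a fast code.*

*Proof.* Give each outcome $m$ of positive probability under $w_i$ the least integer *cost* $\kappa\ge0$ with $(1+1/t)^{-\kappa}\le w_i(m)$. Costs are polynomial, and are found by testing all candidates.

A sequence of total cost $K$ has probability $\mu$ between $(1+1/t)^{-K}$ and $e(1+1/t)^{-K}$. Thus at most $e/\mu$ sequences have that cost. Encoding $K$ and the rank among these sequences has polynomial overhead.

To define the rank, split the positions recursively into halves. Let $c_1(j)$ and $c_2(j)$ count the sequences of cost $j$ in the two halves. These counts are obtained by polynomial multiplication. If the first half has cost $j$ and the halves have ranks $r_1,r_2$, counted from zero, use
$$\sum_{i<j}c_1(i)c_2(K-i)+r_1c_2(K-j)+r_2.$$
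One parallel search and one division recover $j,r_1,r_2$. There are $O(\log t)$ levels. ∎

*Proof of Proposition 4.3.* A dominant word is fast to find: take the most likely letter of each marginal and test the resulting word. This settles $k=1$, since at most one word qualifies.

Let $k\ge2$, and write $p=\mathbb P_{\alpha,h}$ and $R=R(k)$. Exclusion sets grow by at most one word per level. A state therefore has at most $1+N(\lambda+1)^5\le N^2$ moves. Its marginals are obtained from those of $p_v$ by subtracting the excluded words, so its moves, weights and posteriors are fast. A derivation has at most $2n\le N$ states.

*Selecting a derivation.* Divide $r$ into $100\lambda k$ blocks of $5\lambda$ bits. Build a derivation of $\gamma$ level by level, assigning consecutive blocks to its states in breadth-first order. A block is read as a point of $[0,1)$, and selects a move by inverting the cumulative posterior. Call $r$ *good* if the blocks suffice and every selected move has posterior at least $N^{-4}$.

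A uniform $r$ is good with probability at least $1/2$. To see this, couple the procedure with exact posterior sampling by extending each block to a uniform real number. By Lemma 4.2 and Markov's inequality, the exact derivation has more than $100\lambda k$ states with probability at most $0.21$. At each state, the two procedures disagree with probability at most $N^{-3}$, and a move of posterior below $N^{-4}$ has probability at most $N^{-2}$. These events contribute at most $2/N$ in total.

Now choose polynomially many independent uniform strings $r_1,\dots,r_J$ of length $R$. There are only $2^{N^{O(1)}}$ contexts and pairs $(\gamma,r)$. By a union bound, with probability at least $1-2^{-N}$, each of them has an index $j$ for which $r\oplus r_j$ is good. Fix these strings. The encoder tests all indices in parallel and takes the first good one. Let $d$ be the resulting derivation.

*Encoding.* Let $w(d)$ and $\rho(d)$ be the products of the weights and the posteriors of its moves. The definition of the posterior telescopes to
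$$\rho(d)=w(d)/p(\gamma). \tag{6}$$

A move of posterior $\rho\ge N^{-4}$ is selected by at most $N^5\rho+1\le N^5\rho(1+1/N)$ blocks. For each state, record the rank of its block among those that select the same move. Record the unused blocks in full. In mixed radix, these data form a positive integer
$$z\le e\,2^R\rho(d).$$

Push the moves onto $z$, one level at a time, from the deepest level to the root. For each level, take its list of states as the context, and use the stack code from Lemma D.1 and Proposition 3.3 with $\delta=1/N$. By (6), the result satisfies
$$z'\le e^2\,2^R\rho(d)/w(d)=e^2\,2^R/p(\gamma).$$
Output $(z'-1)J+j$. The overhead is at most $e^2J$.

*Decoding.* Recover $j$, and invert the stack codes from the root downwards. The moves of one level determine the states of the next. After at most $\lambda$ rounds, the decoder knows $d$, $\gamma$ and $z$. It can then compute all posteriors, unpack $z$ into $r\oplus r_j$, and recover $r$. Every step is fast. ∎

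### D.4 Proofs of Theorems 4.4 and 2.2

Let $1/\xi=\lceil8/\varepsilon\rceil$. Define $\widetilde{\mathbb P}$ by drawing a word from $\mathbb P$ and replacing each letter, independently with probability $\xi/n$, by a uniform one. Then $\widetilde{\mathbb P}\ge(1-\xi)\mathbb P$. A circuit for $\widetilde{\mathbb P}$ is obtained by replacing each indicator with a sum.

Choose $N=(s/\varepsilon)^{O(1)}$ as in Section 4 for this circuit, and with $N\ge nq/\xi$. Given any prefix, every letter now has information at most $\lambda$.

*Segments.* A *$k$-segment after $\alpha$* is a non-empty word $\beta$, minimal in the prefix order, such that $\widetilde{\mathbb P}(\beta\mid\alpha)\le2^{-k}$ or $|\alpha\beta|=n$. These words form a prefix-free set. Thus
$$\mu_{\alpha,k}(\beta,r)=\widetilde{\mathbb P}(\beta\mid\alpha)\,2^{-R(k)}$$
is a source on the pairs of a $k$-segment and a string $r\in\{0,1\}^{R(k)}$.

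This source has a fast code. Record $|\beta|$ and the last letter of $\beta$, at a cost of a factor $nq$. The rest of $\beta$ has conditional probability greater than $2^{-k}$, and at least that of $\beta$. Encode it with $r$ by Proposition 4.3, taking $h=|\alpha\beta|-1$. Proposition 3.3 then gives a stack code with $\delta=1/N$.

Given a positive integer $z$, write $z-1=z_*2^{R(k)}+r$ with $0\le r<2^{R(k)}$, and push $(\beta,r)$ onto $z_*+1$. This is a fast injection $(\beta,z)\mapsto z'$ with
$$z'\le(1+1/N)\,\frac{z+2^{R(k)}}{\widetilde{\mathbb P}(\beta\mid\alpha)}. \tag{7}$$

*The schedule.* Let $K\le n\lambda$ be the information of the whole word $\gamma$, rounded up. Split $\gamma$ from left to right. After the prefix $\alpha$, let $D$ be $K$ minus the rounded-up information of $\alpha$, and take the next $k$-segment for
$$k=\max\bigl(1,\lfloor D/(1000\lambda^2)\rfloor\bigr).$$
Note that $k$ depends only on $K$ and $\alpha$, and that $D$ differs from the remaining conditional information by less than one.

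Let the segments be $\beta_1,\dots,\beta_m$, with parameters $k_1,\dots,k_m$. Let $I_j$ be the conditional information that remains after $\beta_j$. We claim that
$$R(k_j)\le I_j. \tag{8}$$
This is trivial if $k_j=1$. Otherwise, $D\ge2000\lambda^2$ and $R(k_j)\le D/2$. The segment has information below $k_j+\lambda$, so $I_j>D-1-k_j-\lambda\ge D/2$.

Every segment except possibly the last removes at least $k_j$ bits of information. This is an $\Omega(\lambda^{-2})$ fraction of what remains, until $O(\lambda^2)$ bits are left, and it is always at least one bit. Hence $m=O(\lambda^3)$.

*The code.* Start from $z_m=1$, and apply (7) to $\beta_m,\dots,\beta_1$, obtaining $z_{m-1},\dots,z_0$. By (8), the numbers $y_j=z_j2^{-I_j}$ satisfy
$$y_m=1,\qquad y_{j-1}\le(1+1/N)(y_j+1).$$
Since $m\le n\le N$, it follows that
$$z_0\le e(n+1)/\widetilde{\mathbb P}(\gamma).$$
Record $K$ as well, at a cost of a factor $n\lambda+1$.

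The decoder reads $K$ and recovers $\beta_1,\beta_2,\dots$ in turn. At each step, it knows the context $(\alpha,k)$. Both directions consist of $O(\lambda^3)$ fast steps, so this is a fast code for $\widetilde{\mathbb P}$.

Apply Proposition 3.3 with $z=1$ and $\delta=\xi$. The resulting code is at most $(1+\xi)/\widetilde{\mathbb P}\le(1+\varepsilon)/\mathbb P$, which proves Theorem 4.4.

Apply Theorem 3.4 instead, again with $\delta=\xi$. This gives
$$g(\eta(\alpha))\ge\frac{1-\xi}{1+\xi}\,\mathbb P(\alpha)\ge(1-\varepsilon)\,\mathbb P(\alpha).$$
The only random choices are the shifts in Lemma C.1 and the strings $r_j$. There are polynomially many such families, each failing with probability at most $2^{-N}$, and everything else is computed in polynomial time. This proves Theorem 2.2. ∎
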